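# HYSTERESIS IN THE REVISION OF BELIEF COMMITMENT: THE COST OF REVERSIBILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Pearl [1986] suggested that belief revision is irreversible because reasoners who cannot afford conditioning or clustering settle for locally optimal interpretations. This paper proves a worst-case form of that suggestion which is not tied to any particular algorithm. We ask only that a reviser keep a locally optimal interpretation, and that evidence for a hypothesis never lower its chance of being held. Unless NP ⊆ P/poly, every such polynomial-time reviser, on some two-layer noisy-OR network, retains a belief induced by evidence that has been entirely retracted. For every finite set of positive rational link matrices, either the same conclusion holds or the most probable interpretation can be found in polynomial time. In the first case, unless NP ⊆ coNP/poly, a polynomial-time reviser of $n$ hypotheses cannot manage with $n^{1-\varepsilon}$ bits of history, although $O(n)$ bits suffice.

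## 1. Introduction

People often keep a belief after the evidence that produced it has been discredited [Ross & Anderson 1982]. A physician who reached a diagnosis through a mislabeled test may stay with it once the error is exposed, although she would never have proposed it from the remaining data. Her conclusion depends on the route by which the evidence arrived.

An exact Bayesian reasoner has no such dependence. Pearl [1986] showed how to find the most probable interpretation by message passing in singly-connected networks, and by conditioning or clustering in networks with loops. He observed that the resulting revisions are reversible. To account for human hysteresis, he proposed that people avoid the cost of handling loops, pass messages anyway, and end in local optima. Weiss and Freeman [2001] later proved that the tie-free equilibria of such message passing are locally optimal.

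This account leaves open whether hysteresis is a defect of one approximation or a consequence of limited computation. Global optimization is NP-hard [Shimony 1994], but local optimization is easy when log-probabilities are polynomially bounded, as they are throughout this paper. An efficient reasoner might therefore hope to select its local optima in a way that ignores history.

This paper examines that hope under one further condition, *monotonicity*: evidence in favor of a hypothesis should not make the reasoner less likely to hold that same hypothesis. Some condition is needed, since restarting a local search after each observation is trivially reversible. For revisers that are locally optimal and monotone, randomized or not, we prove the following.

1. Every finite set of positive rational link matrices is of one of two kinds. For the *unfrustrated* kind, reversible revision takes polynomial time. For the *frustrated* kind, which includes every leaky noisy-OR gate with two parents, polynomial-time revisers must sometimes keep beliefs induced by retracted evidence, unless NP ⊆ P/poly (Theorems 1 and 3).

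2. In the frustrated case, any reviser free of this effect can be used, with polynomial advice, to solve *global* optimization over binary pairwise networks. The reduction adds three nodes to the cycle cutset, or a constant to the treewidth. Reversibility thus brings back the problem that conditioning and clustering were designed to solve. This statement needs no complexity assumption (Theorem 2).

3. In the frustrated case, $n^{1-\varepsilon}$ bits of history are too few for polynomial-time revision of $n$ hypotheses, unless NP ⊆ coNP/poly. For binary hypotheses and a cutset of size $c$, keeping $m$ bits lowers the exponential cost to $2^{c-m}$. Any constant-factor saving in the combined exponent would, with advice, beat exhaustive search for the satisfiability of general Boolean formulas (Theorems 4 and 5).

The closest earlier results belong to mechanism design, where monotonicity characterizes truthful allocation [Myerson 1981]. Chawla, Immorlica and Lucier [2012], Pass and Seth [2014], and Banihashem, Hajiaghayi and Lucier [2026] show that black-box transformations cannot make algorithms monotone while preserving welfare. We share their idea that monotonicity can force an algorithm to keep a solution which its input no longer reveals. Here the algorithm sees the entire problem, and owes no guarantee of global quality.

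Three tools are borrowed. The graded weights come from reductions for local search [Schäffer & Yannakakis 1991]. The advice argument is due to Ko [1983], and was used with witnesses by Hemaspaandra et al. [1996]. The graph on pairs of values is adapted from Kolmogorov and Živný [2013], who classified the corresponding global optimization problems.

## 2. Review of Belief Revision in Diagnosis Networks

Fix a finite set $D$ of values and a finite set $\Gamma$ of *link matrices* $\gamma:D^r\to\mathbb Q\cap(0,1)$, where $r$ may depend on $\gamma$. A *$\Gamma$-network* has independent hypotheses $X_1,\dots,X_n$, with priors $P(X_i=a)\propto 2^{b_i(a)}$ for integers $b_i(a)$, and a layer of observed findings. A finding $M$ has distinct parents and a likelihood $\gamma_M\in\Gamma$. It also has a multiplicity $\nu_M$, the number of times it was independently confirmed.

An *item* of virtual evidence doubles or halves the weight of one proposition $X_i=a$. Each of these two items is the *retraction* of the other. A *history* is a sequence of items. Its *net evidence* $e_i(a)$ counts doublings minus halvings. An interpretation $w\in D^n$ then has probability

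$$P(w\mid e)\ \propto\ \prod_i 2^{\,b_i(w_i)+e_i(w_i)}\prod_M\gamma_M(w_M)^{\nu_M},\tag{1}$$

where $w_M$ lists the values of the parents of $M$.

The size $N$ of an input is the sum of $n$, all multiplicities, all $|b_i(a)|$, and the number of items. A network is supplied with a *cycle cutset*, a set of $c$ hypotheses whose removal leaves it singly-connected. Logarithms are to base 2.

**Revisers.** A *reviser* is an algorithm, possibly randomized, that takes a network and a history $H$ and returns an interpretation $R(H)$. Fix a rational tolerance $\rho\ge1$. We call the reviser *admissible* if it meets two conditions.

1. *Local optimality:* with probability one, no change of a single hypothesis in $R(H)$ multiplies (1) by more than $\rho$.

2. *Monotonicity:* if $H'$ is $H$ followed by an item doubling $X_i=a$, then

$$\Pr[R(H')_i=a]\ \ge\ \Pr[R(H)_i=a].\tag{2}$$

Condition (2) places no restriction on the other hypotheses. All our theorems hold for every fixed $\rho$.

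A reviser is *reversible* if the distribution of $R(H)$ depends only on the network and the net evidence. We say that it *perseveres* if, for every $\delta>0$, there are a network, a proposition $X_i=a$ and histories $H,H^\circ$ with

$$\Pr[R(H)_i=a]\ge\tfrac12,\qquad \Pr[R(H^\circ)_i=a]<\delta,\tag{3}$$

where $H^\circ$ results from $H$ by deleting some items together with their later retractions. For a deterministic reviser the two probabilities are 1 and 0. A reversible reviser does not persevere.

**The local scheme.** Admissibility alone is cheap. Start from a fixed interpretation. Initially, and after each item, let hypotheses switch one at a time as long as some switch gains a factor greater than $\rho$ [Hopfield 1982; Besag 1986]. An item favoring a value already held creates no improving switch, so (2) holds.

The right side of (1) is a product of powers of a fixed set of primes, with exponents $O(N)$. It therefore takes $N^{O(1)}$ values, and the scheme runs in polynomial time. For $\rho>1$, more is true. An item raises the gap $\max_{w'}\log P(w'\mid e)-\log P(w\mid e)$ by at most 1, and a switch lowers it by more than $\log\rho$. Apart from a start-up term, the scheme thus makes a constant number of switches per item.

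**Frustration.** A *type* is an ordered pair $p=(p_0,p_1)$ of distinct values, and $\bar p=(p_1,p_0)$ is its reverse. Consider any function $B$ of two arguments obtained from a matrix in $\Gamma$ by fixing all its other arguments. The two free arguments may be taken in either order. Types $p$ and $q$ are *allied* if some such $B$ satisfies

$$B(p_1,q_1)\,B(p_0,q_0)\ >\ B(p_1,q_0)\,B(p_0,q_1).\tag{4}$$

This defines an undirected graph on the types, and reversal is an automorphism of that graph. We call $\Gamma$ *frustrated* if some type lies in the same component as its reverse.

## 3. Belief Commitment in Unfrustrated Networks

Without frustration, the global optimum is affordable. This case is essentially known [Cohen, Cooper & Jeavons 2008; Kolmogorov & Živný 2013].

**Theorem 1.** *If $\Gamma$ is not frustrated, a most probable interpretation can be found in polynomial time, and there is a deterministic, admissible, reversible polynomial-time reviser.*

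*Proof.* Reversal pairs each component with a different one. Choose one component from each pair. For every chosen type $(a,b)$, put $a\sqcap b=b\sqcap a=a$ and $a\sqcup b=b\sqcup a=b$. Also put $a\sqcap a=a\sqcup a=a$.

If $p$ and $q$ are chosen, then $p$ is not allied with $\bar q$, so the weak form of (4) holds for every $B$. For $u,v\in D^r$, the function $\log\gamma$ is therefore supermodular on each two-dimensional face of the cube $\prod_i\{u_i,v_i\}$, and hence on the whole cube. Thus

$$\gamma(u\sqcap v)\,\gamma(u\sqcup v)\ \ge\ \gamma(u)\,\gamma(v).\tag{5}$$

Functions of one variable satisfy (5) with equality.

Unequal products of the fixed primes, with exponents $O(N)$, have logarithms at least $2^{-O(N)}$ apart. We may therefore replace the logarithm of each prime by a rational of $O(N)$ bits, preserving both (5) and the ranking of all interpretations.

The negated logarithms are now finite rational costs with a binary symmetric fractional polymorphism, namely the equal mixture of $\sqcap$ and $\sqcup$. For such costs, the basic linear programming relaxation gives the exact optimal value [Kolmogorov, Thapper & Živný 2015]. Fixing variables in turn by large unary penalties, we find the lexicographically first optimum $w^*$.

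The reviser returns $w^*$. If $w^*_i=a$ and the weight of $X_i=a$ is doubled, the new optima are exactly the old optima with $X_i=a$. So $w^*$ is returned again, which gives (2). ∎

## 4. Belief Commitment in Frustrated Networks

Throughout this section $\Gamma$ is frustrated. We shall place two hard problems in one network and present evidence that spells out a solution of each. Local optimality will force the reviser to hold a solution of at least one problem. Monotonicity will force it to keep a solution of that problem while the corresponding evidence is retracted. A reviser that does not persevere could then have solved this problem from the evidence about the *other* one.

**The global problem**

An *instance* $I=(F,\tau)$ consists of a quadratic polynomial $F$ in Boolean variables and a threshold $\tau$, all numbers being integers written in unary. A *solution* is an assignment $z$ with $F(z)\ge\tau$. This is the most-probable-interpretation problem for binary pairwise networks with integer log-weights. The graph of $I$ has an edge for each quadratic monomial, and $I$ is supplied with a cycle cutset of this graph.

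A *literal* is a variable $z$ or its complement $1-z$. Using $-zz'=z(1-z')-z$ and $-z=(1-z)-1$, and shifting $\tau$, we can write, without changing the graph,

$$F=\sum_a W_a\prod_{\ell\in L_a}\ell.\tag{6}$$

Here each $W_a$ is a positive integer, each $L_a$ contains one or two literals, and each edge has exactly one summand.

**Lemma 1.** *From a Boolean formula $\varphi$ on $c$ variables one can construct in polynomial time a polynomial $F_\varphi$, with a cutset of size $c$, whose maximum is 1 if $\varphi$ is satisfiable and 0 otherwise.*

*Proof.* Rewrite $\varphi$ with binary AND and NOT gates at logarithmic depth [Spira 1971]. We construct a quadratic integer polynomial $G(z,u)$ and an output literal $o$ with three properties:

- the graph on the auxiliary variables $u$ is a forest;
- $\max_uG(z,u)=0$ for every $z$;
- every maximizing $u$ gives $o=\varphi(z)$.

For a variable $z_i$, take $G=0$ and $o=z_i$. For a negation, complement $o$.

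For $\varphi_1\wedge\varphi_2$, take two copies $G_1,G_1'$ for $\varphi_1$, with outputs $a,a'$, and two copies $G_2,G_2'$ for $\varphi_2$, with outputs $b,b'$. The copies share only $z$. With new variables $o,o'$, put

$$G=3(G_1+G_1'+G_2+G_2')+o\,(2a+2b-3)+o'(2a'-2b'-1)-a'.$$

The new terms total at most 2, so $G<0$ unless all four copies are maximized. If they are, then $a=a'$ and $b=b'$, and the maximum over $o,o'$ is $ab+a(1-b)-a=0$. Attaining it requires $o=ab$. The new variables join distinct copies, so they create no cycle among the auxiliary variables.

Size and coefficients grow by a constant factor per level. Finally, set $F_\varphi=G+o$. ∎

**The body**

Let $C$ be a component of the type graph that contains a type and its reverse. Then $C$ is closed under reversal. Choose allied types $\alpha,\beta\in C$. Choose also a constant $k$ such that any two types of $C$, equal or not, are joined by a walk of length between 1 and $k$.

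Every Boolean variable below receives a type $p\in C$. Its values 0 and 1 will stand for $p_0$ and $p_1$, and its complement has type $\bar p$.

Take two instances $I_1,I_2$ in the form (6), with cutsets of size at most $c$. Identify the members of the smaller cutset with distinct members of the larger, and keep all other variables apart. The resulting variables are the *registers*. They have type $\beta$ and depth 0.

For every summand $a$ of either instance, add a *claim* $x_a$ of type $\beta$ and depth $k$. For every $\ell\in L_a$, choose a walk of length $h$, $1\le h\le k$, from the type of $\ell$ to $\beta$. Add fresh *relays* $u_1,\dots,u_{h-1}$, with the intermediate types of the walk and with depths $1,\dots,h-1$. Impose the inequalities

$$x_a\le u_{h-1}\le\dots\le u_1\le\ell,$$

each of which we call a *guard*.

Registers, relays and claims form the *body* $x=(x_v)$. An assignment to the body is *lawful* if it obeys all guards. Let $T_j(x)=\sum W_ax_a$, summed over the claims of $I_j$. If $x$ is lawful and $T_j(x)\ge\tau_j$, its registers solve $I_j$, and we call $x$ a *key* for $I_j$.

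Conversely, any solution of $I_j$ yields a key. Set the remaining registers to 0, and then give each relay and claim the largest value that its guards permit.

**Lemma 2.** *If $x\ne\xi$ are lawful, some variable on which they differ can be flipped in $x$ without violating a guard.*

*Proof.* Suppose first that some non-register has $x_v=1$ and $\xi_v=0$. Flip a deepest one. This could violate only a guard $x_u\le x_v$ with $x_u=1$. But then $\xi_u=0$, and $u$ would be a deeper choice.

Otherwise, every non-register true in $x$ is true in $\xi$. If some register differs, flip it. A guard $x_u\le\ell$ on that register cannot have $x_u=1$, because $\ell$ would then be true in both assignments.

In the remaining case, flip a shallowest variable with $x_v=0$ and $\xi_v=1$. All shallower variables agree with $\xi$, so its own guards hold, and raising it violates no other guard. ∎

**The score**

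For each side $j=1,2$, add a *hub* $s_j$ of type $\alpha$. For each side and each body variable $x_v$, add a *cue* $y_{jv}$ and a *gate* $g_{jv}$, both of type $\beta$. Side 1 has one additional cue of type $\beta$, the *flag* $f$. Every cue $y$ carries a *mark* $\mu_y\in[0,1]$, which measures the evidence against $y=1$.

The score is assembled from the following terms. The brackets are explained below the table.

| Role | Term | Level |
|---|---|---|
| guard $x_v\le\ell$ | $x_v(\ell-1)$ | $4k+1-\mathrm{depth}(v)$ |
| hub | $s_j\,(2T_j(x)-2\tau_j+1)$ | $3k$ |
| cue $y$ of side $j$ | $y\,(4[s_j]+2[1-s_{3-j}]-1-2\mu_y)$ | $2k$ |
| gate of side 1 | $g_{1v}\,(2[y_{1v}]+2[1-f]-3)$ | $k$ |
| gate of side 2 | $g_{2v}\,(2[y_{2v}]+2[f]-3)$ | $k$ |
| push | $x_v\,(2[g_{1v}]+2[g_{2v}]-1)$ | $0$ |

Each occurrence of $[\ell]$ denotes the end of a private *wire*. Choose a walk of length $h$, $1\le h\le k$, from the type of $\ell$ to the type of the term's leading variable. Put $u_0=\ell$, add fresh variables $u_1,\dots,u_{h-1}$ with the intermediate types, and let $[\ell]=u_{h-1}$. Each new $u_i$ gets the term $u_i(2u_{i-1}-1)$, placed $i$ levels below the term of the hub, cue or gate at which the wire starts. Wire variables are not part of the body.

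Choose a polynomially bounded integer $\Lambda$ such that $\Lambda-1$ is at least the sum of the ranges of all terms, for all marks. Define

$$S=\sum_{\text{terms}}\Lambda^{\text{level}}\cdot\text{term}.\tag{7}$$

Call a state *stable* if no single flip raises $S$ by 1 or more. By the choice of $\Lambda$, a stable state admits no flip that gains at least 1 at some level and leaves all higher levels unchanged.

Side $j$ *displays* $\xi$ if $\mu_{y_{jv}}=1-\xi_v$ for all $v$. The marks are *complete* if both of the following hold:

- whenever $\mu_f>0$, side 1 displays a key for $I_1$;
- whenever $\mu_f<1$, side 2 displays a key for $I_2$.

**Lemma 3.** *In a stable state, $s_j=1$ implies that the registers solve $I_j$. If the marks are complete, then also*

$$s_1+s_2\ge1,\qquad y=s_j\ \text{ for every cue } y \text{ of side } j.\tag{8}$$

*Proof.* Suppose a guard $x_v\le\ell$ is violated. Setting $x_v=0$ gains at least 1 at the level of that guard, which is the highest level containing $x_v$. Hence the body of a stable state is lawful.

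Every variable outside the body has its own term at a higher level than any other term containing it. It therefore equals 1 when the factor in parentheses is at least 1, and equals 0 when that factor is at most $-1$. Consequently $[\ell]=\ell$ on every wire, and

$$s_j=1\iff T_j(x)\ge\tau_j,\qquad g_{1v}=y_{1v}(1-f),\qquad g_{2v}=y_{2v}f.$$

This proves the first assertion.

For a cue $y$ of side $j$, the factor in parentheses is

- at least 1, if $s_j=1$;
- at most $-1$, if $s_j=0$ and $s_{3-j}=1$;
- equal to $1-2\mu_y$, if both hubs are 0.

To obtain (8), it remains to exclude the last case when the marks are complete.

Suppose both hubs are 0. Then every cue with mark 0 or 1 equals $1-\mu_y$. If $f=0$, then $\mu_f>0$, so side 1 displays a key; put $j=1$. If $f=1$, then $\mu_f<1$, so side 2 displays a key; put $j=2$. In either case $g_{1v}+g_{2v}=\xi_v$ for all $v$, where $\xi$ is the key displayed by side $j$.

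Since $s_j=0$, we have $x\ne\xi$. Apply the flip of Lemma 2. All guard and hub terms are zero before and after it, and the push term gains 1. This contradicts stability. ∎

**The network**

**Lemma 4.** *From $I_1$ and $I_2$ alone, one can construct in polynomial time a $\Gamma$-network $\mathcal N(I_1,I_2)$ and a polynomially bounded integer $K$ with these properties.*

*(i) If the net evidence consists of $K\mu_y$ halvings of $y=1$ for each cue $y$, then every locally optimal interpretation encodes a stable state.*

*(ii) The number of hypotheses is linear in the number of variables and summands of the two instances.*

*(iii) The network has a cycle cutset of size at most $c+3$.*

*Proof.* Apart from linear terms, $S$ is a sum of *links* $A\ell\ell'$, where $A>0$ and the literals $\ell,\ell'$ have allied types. Create one hypothesis for each Boolean variable, and call the two values of its type *designated*.

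For each link, create a finding whose matrix witnesses (4). Its additional parents, if any, are fresh hypotheses, each with the single designated value used in (4). On designated values, the log-likelihood of this finding is $J\ell\ell'$ plus an affine function, where $J>0$ belongs to a fixed finite set.

For an integer $Q$ to be chosen, give the finding multiplicity $\lceil QA/J\rceil$. Choose the prior exponents so that, with the affine parts included, the linear term of each variable is within 1 of its coefficient in $QS$ at zero marks. Put $K=2Q\Lambda^{2k}$, so that the evidence supplies the mark terms exactly. On designated values we then have

$$\bigl|\log P(w\mid e)-QS(w)-\text{const}\bigr|\le E,$$

where $E$ is linear in the number of links and variables and does not depend on $Q$. Choose $Q>2E+\log\rho$. A flip that raises $S$ by at least 1 then multiplies the probability by more than $\rho$.

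Finally, give all undesignated values a negative prior exponent so large that moving to a designated value always gains more than a factor $\rho$. A polynomially bounded exponent suffices, as all other contributions are polynomially bounded. This proves (i). Property (ii) holds because $k$ is constant.

For (iii), delete the shared cutset together with $s_1,s_2$ and $f$. What remains of the body consists of the two forests of the instances, with edges subdivided, together with pendant or isolated paths. The remaining cues, gates and wires form trees, each attached to at most one body variable. Findings subdivide links, and their additional parents are leaves. No cycle remains. ∎

**Presenting and retracting evidence**

Suppose both instances are solvable, and fix a solution of each. Let $H_j$ be the history that makes side $j$ display the resulting key, with $H_1$ also raising $\mu_f$ to 1. It can be computed from the network and the solution of $I_j$ alone. Let $H_j^{-1}$ retract the items of $H_j$, beginning, when $j=1$, with all items on the flag.

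**Lemma 5.** *For every admissible reviser there is a side $j$ such that $\Pr[s_j=1]\ge\frac12$ after the history $H_1H_2H_j^{-1}$.*

*Proof.* After $H_1H_2$ the marks are complete. By (8), some $j$ has $\Pr[s_j=1]\ge\frac12$ at that point.

The marks stay complete throughout $H_j^{-1}$. If $j=2$, the flag keeps mark 1 and side 1 is untouched. If $j=1$, side 2 is untouched, and side 1 keeps displaying its key until $\mu_f=0$.

Each item of $H_j^{-1}$ doubles the weight of $y=1$ for some cue $y$ of side $j$. By (8), the event $y=1$ coincides with $s_j=1$, both before and after the item. By (2), therefore, $\Pr[s_j=1]$ never decreases. ∎

**Choosing the advice**

The reviser decides which side survives, so we cannot direct it to the instance we wish to solve. A counting argument removes this difficulty.

Fix an admissible reviser and one solution of every solvable instance. Say that $I'$ *unlocks* $I$ if the conclusion of Lemma 5 holds for the side of $I$ in $\mathcal N(I,I')$ or in $\mathcal N(I',I)$.

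**Lemma 6.** *Any family of solvable instances of length at most $L$ bits contains a list of at most $L+1$ instances such that every member of the family is unlocked by one on the list.*

*Proof.* By Lemma 5, of any two instances, equal or not, one unlocks the other. In a nonempty subfamily $U$, at least $|U|^2/2$ ordered pairs are therefore in this relation, so some member unlocks at least half of $U$. Put it on the list, remove the instances it unlocks, and repeat. Initially $|U|<2^{L+1}$, so $L+1$ rounds suffice. ∎

Recall that *polynomial advice* is a string of polynomial length that depends only on the length of the input.

**Theorem 2.** *Let $\Gamma$ be frustrated. Suppose an admissible reviser does not persevere and runs in time $T(c)N^{O(1)}$, with $T$ nondecreasing. Then the global problem, on instances of length $L$ with cutset size $c$, has a randomized algorithm with polynomial advice and running time $T(c+3)L^{O(1)}$.*

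*Proof.* For each $c\le L$, apply Lemma 6 to the solvable instances of length at most $L$ with cutset size at most $c$. The advice consists of these lists, together with the fixed solutions of their members.

Given $I$, build both networks for each listed $I'$. On each network, run the reviser with only the history of the side of $I'$. Report any solution of $I$ found in the registers.

Suppose $I$ is solvable. In one of these networks it occupies a side $j$ with $\Pr[s_j=1]\ge\frac12$ after $H=H_1H_2H_j^{-1}$. The history we actually used is $H^\circ=H_{3-j}$. Since the reviser does not persevere, there is a constant $\delta>0$ for which (3) never holds. Our run thus has $s_j=1$ with probability at least $\delta$, and the registers then solve $I$ by Lemmas 3 and 4.

Repeating each run $O(1/\delta)$ times gives success probability $2/3$. Lemma 4(iii) gives the time bound. ∎

The same argument applies to clustering. Measure an instance by the width $\omega$ of a supplied tree decomposition. Measure a network likewise, using the graph that joins hypotheses sharing a finding. Keep the registers of the two instances disjoint. Subdividing edges and attaching trees does not raise a positive width. The variables $s_1,s_2,f$ add at most 3, and additional parents form cliques of bounded size on single links. Hence a reviser running in time $T(\omega)N^{O(1)}$ yields an algorithm running in time $T(\omega+O(1))L^{O(1)}$.

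**Theorem 3.** *If $\Gamma$ is frustrated and NP ⊄ P/poly, every admissible polynomial-time reviser perseveres.*

*Proof.* Otherwise, Theorem 2 and Lemma 1 decide satisfiability in randomized polynomial time with polynomial advice. After amplification, the random bits can be fixed as part of the advice [Adleman 1978]. ∎

## 5. Illustrating the Construction

Consider a noisy-OR finding with two possible causes and a leak:

$$B(u,v)=1-q_0\,q_1^{\,u}\,q_2^{\,v},\qquad u,v\in\{0,1\},$$

with rational $0<q_i<1$. The leak can be read as a third disease known to be present. Expanding the products gives

$$B(1,0)B(0,1)-B(1,1)B(0,0)=q_0(1-q_1)(1-q_2)>0.\tag{9}$$

The type $(0,1)$ is therefore allied with its own reverse, and this one matrix is frustrated. We may take $k=2$. A hub is "on" when its disease is absent, and a claim is "on" when its disease is present. With all $q_i=\frac12$, every finding has the likelihoods $\frac12,\frac34,\frac34,\frac78$, and $J=\log\frac97$.

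Inequality (9) expresses *explaining away*: each cause weakens the support that the finding gives to the other. Binary hypotheses have only two types, so for them $\Gamma$ is frustrated exactly when one of its matrices shows this effect in some context.

It is instructive to see why two sides were needed. With a single side, the reviser could respond to a retraction by turning off the hub and letting every cue follow its own mark. The cue just retracted would still equal 1, so (2) would be obeyed. The second side blocks this escape. Its key is still displayed, so turning off the first hub turns on the second, and that drives the retracted cue to 0.

A stronger condition removes the need for advice. Pearl [1986] proposed suppressing messages that merely reinforce current beliefs. In that spirit, suppose a deterministic, locally optimal reviser changes *nothing* when an item favors a value it holds. Let $I_1$ be solvable and $I_2$ unsolvable. After $H_1$ the marks are complete, so $s_1=1$ and all cues of side 1 equal 1. Every item of $H_1^{-1}$ then leaves the interpretation unchanged. If the reviser is reversible, its answer to the *empty* history must already solve $I_1$. Such a reviser cannot run in polynomial time unless P = NP.

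## 6. Coping with Hysteresis

If history cannot be ignored, we may still ask how much of it must be kept. Say that a reviser has *$m$ bits of memory* if its answer is computed by a *readout* algorithm from the network, the net evidence, random coins and an $m$-bit string. The string may depend on the history and on the coins in any way. The net evidence is not charged to the memory. Readout time is measured in the size of the network and the net evidence, and our lower bounds restrict only this time.

Suppose that $I'$ unlocks $I$. Run the readout on the corresponding network, with the net evidence of the side of $I'$ and a uniformly guessed string, and stop it at its time bound. With probability $2^{-m}$, the guess is the string that the reviser would hold after $H_1H_2H_j^{-1}$. Hence

$$\Pr[\text{the registers solve } I]\ \ge\ 2^{-m-1}.\tag{10}$$

We combine (10) with the following direct product theorem of Drucker [2013]. Let a language lie outside NP/poly ∩ coNP/poly, and let $100\le t(L)\le L^{O(1)}$. Then, for every family of polynomial-size probabilistic circuits and infinitely many $L$, some tuple of $t=t(L)$ inputs of length $L$ has all its membership bits computed correctly with probability only $2^{-\Omega(t)}$.

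**Theorem 4.** *For every $\Gamma$, there is an admissible polynomial-time reviser with $O(n)$ bits of memory. If $\Gamma$ is frustrated and NP ⊄ coNP/poly, then for no $\varepsilon>0$ is there an admissible reviser with polynomial-time readout and $O(n^{1-\varepsilon})$ bits of memory.*

*Proof.* The local scheme stores only its current interpretation, which proves the first assertion.

For the second, suppose that such a reviser exists, with $\varepsilon<1$. Take formulas $\varphi_1,\dots,\varphi_t$ of length $L$ on disjoint variables, treating malformed strings as unsatisfiable. Form the instance

$$F_{\varphi_1}+\dots+F_{\varphi_t}\ \ge\ \tau,$$

where $\tau$ is the number of satisfiable formulas. By Lemma 1 it is solvable, and every solution has $F_{\varphi_i}=1$ exactly for the satisfiable $\varphi_i$.

Apply Lemma 6 to the family of all these instances. By Lemma 4(ii), the networks involved have $n=O(tL^a)$ hypotheses, for a constant $a$. Choose $t=L^b$ with an integer $b>a/\varepsilon$. The memory is then $m=O(L^{(a+b)(1-\varepsilon)})=o(t)$.

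Now let a circuit, holding the list and its solutions, guess $\tau$, a listed instance, the order of the two sides and the memory string. It runs the readout and reports which $F_{\varphi_i}$ equal 1. The circuit has polynomial size. By (10), it is correct on every tuple with probability at least $2^{-m}/L^{O(1)}=2^{-o(t)}$. Drucker's theorem then places satisfiability in coNP/poly. ∎

Between conditioning, which remembers nothing, and the local scheme, which remembers a whole interpretation, there is a range of compromises.

**Theorem 5.** *Let the hypotheses be binary.*

*(a) For $0\le m\le c$, there is a deterministic admissible reviser with $m$ bits of memory and running time $2^{c-m}N^{O(1)}$.*

*(b) Let $\Gamma$ be frustrated, and let $\kappa,\theta\ge0$. Suppose an admissible reviser has $\lceil\kappa c\rceil$ bits of memory and readout time $2^{\theta c}N^{O(1)}$. Then satisfiability of Boolean formulas with $c$ variables and length $L$ has a randomized algorithm with polynomial advice and running time $2^{(\kappa+\theta)c}L^{O(1)}$.*

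*Proof.* (a) Store the values of $m$ cutset variables. The readout is the lexicographically first of the most probable interpretations consistent with these values. It is found by conditioning on the other $c-m$ cutset variables and propagating in the remaining singly-connected network [Pearl 1986].

Initially, and after each item, test whether flipping one stored variable in the readout gains a factor greater than $\rho$. If so, flip its stored value, recompute the readout and repeat. The probability rises in each round, so there are polynomially many rounds, as in Section 2. The result is locally optimal in all variables. An item favoring a held value preserves the readout and creates no improving flip, which gives (2).

(b) Apply Lemma 1 and take the advice used in Theorem 2. On each network, repeat the experiment of (10) $O(2^{\kappa c})$ times, and check the registers for a solution. ∎

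Thus the relation $\kappa+\theta=1$ achieved in (a) is optimal, provided that formula satisfiability has no randomized $2^{(1-\varepsilon)c}L^{O(1)}$ algorithm with polynomial advice. This is a version, with advice, of a hypothesis studied by Abboud et al. [2016]. We do not use the Exponential Time Hypothesis or its strong form, whose refutation has been reported (see Kundu et al. [2026]). We know of no comparable saving for unrestricted formulas, and Theorems 1–4 do not depend on this hypothesis.

These are worst-case results. The hard networks contain a few variables of large degree and links of polynomial strength. Whether hysteresis can be forced when degrees and multiplicities are both bounded remains open. The results also do not identify the mechanism of human perseverance. They show that, under the stated assumptions, perseverance requires no confusion between internal expectations and real evidence. Evidence can lead a reasoner to an explanation that it could not have found unaided. When that evidence is withdrawn, local optimality and monotonicity can leave the reasoner no way to give the explanation up.
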